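# Flow-Based Preprocessing for Markov Random Field Inference without Candidate Labelings

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial labeling of a Markov Random Field (MRF) is persistent if every global minimizer extends it. Wang and Zabih [21] gave a hierarchy of sufficient conditions for persistency. Its level $k$ tests one candidate labeling of a set $S$ by $\binom{|S|}{k}(2^k-1)$ inequalities, and the candidate must minimize every pairwise term inside $S$. We give a stronger hierarchy that needs no candidate and whose cost is quadratic in $k$. For any pairwise MRF with integer costs, at most $L$ labels and table size $N$, we find in $O((k^2+L)N)$ operations one persistent labeling that extends every labeling passing any of their first $k$ levels. Our hierarchy certifies a unique largest labeling. For polynomially bounded costs we compute it exactly in deterministic time $O(LN)+N^{1+o(1)}$. For weakly associative energies on a common label set, it also extends everything certified by the exponential system that their hierarchy relaxes, and the strong persistencies of Kovtun's one-against-all method for every test labeling.

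## 1. Introduction

We study pairwise MRFs on a graph $(V,\mathcal E)$. Variable $x_i$ takes values in a set $\mathcal L_i$ with $2\le|\mathcal L_i|\le L$, and inference asks for a minimizer of

$$E(x)=\sum_{i\in V}\theta_i(x_i)+\sum_{ij\in\mathcal E}\theta_{ij}(x_i,x_j).\tag{1}$$

All costs are integers, and $N=L|V|+L^2|\mathcal E|$ measures the size of the cost tables. The problem is NP-hard already for $L=2$.

| Method | Searches over | Cost |
|---|---|---|
| This paper, level $k$ | all partial labelings | $O((k^2+L)N)$ |
| This paper, top level | all partial labelings | $O(LN)+N^{1+o(1)}$ |
| $k$-condition [21] | one ILM candidate | $\binom{\lvert S\rvert}{k}(2^k-1)$ inequalities |
| DEE [3, 7] | single variables | $O(LN)$ per sweep |
| QPBO [1, 11] | all partial labelings, $L=2$ | max-flow |
| One-against-all [12] | parts of one test labeling | max-flow |
| LP methods [17, 18, 19] | label substitutions | linear programming |

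Table 1. Persistency methods. The rows use different sufficient conditions. The second row assumes polynomially bounded costs.

### 1.1. Optimal partial labelings

Preprocessing fixes the variables whose optimal labels can be proved cheaply. Dead End Elimination (DEE) does this one variable at a time. Wang and Zabih [21, Theorem 5] extended it to sets of variables by their $k$-condition, which applies to an *independent local minimum* (ILM), a partial labeling that minimizes each pairwise term inside its domain.

Their approach leaves three difficulties. The number of inequalities is exponential in $k$, so the higher levels are checked greedily. There can be exponentially many ILM labelings, so for general energies the candidates are also chosen greedily. Finally, a candidate that fails is shrunk by a heuristic, which may discard certifiable variables.

### 1.2. Contributions and outline

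We remove all three difficulties. Our condition is defined on arbitrary sets of variable–label pairs, which may contain several labels of one variable. The key fact is that a set satisfying it is automatically a partial labeling, and a persistent one (Theorem 5). We can therefore start from all labels of all variables and prune by flow computations.

The condition has levels, and level $k$ is implied by the $k$-condition (Theorem 8). Our main result, Theorem 9, finds everything certified at level $k$ in $O((k^2+L)N)$ operations. For polynomially bounded costs, it finds everything certified at any level in almost-linear time beyond the cost of one DEE sweep.

Section 2 reviews earlier work and Section 3 proves these results. Section 4 compares the condition with earlier tests on weakly associative and binary energies.

## 2. Related Work

DEE is due to Desmet et al. [3], and we use the pairwise bound of Goldstein [7]. The closest work is [21], from which we take the elementary bounds on energy changes. Its successor [20] labels more variables by allowing errors.

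QPBO [1, 11] handles binary energies with one max-flow. Kovtun [12] handles more labels through auxiliary submodular problems, and MQPBO [10] through a binary encoding. For the Potts model, Gridchyn and Kolmogorov [8] solve Kovtun's problems for all constant test labelings with $O(\log L)$ max-flows. Networks with a node for each variable–label pair appear in the work of Iwata, Wahlström and Yoshida [9] on $k$-submodular relaxations. These two papers are the precedents for Theorem 5, which allows arbitrary pairwise terms.

The strongest general criteria are those of Swoboda, Shekhovtsov and their coauthors [17, 18, 19]. They can certify labelings that ours cannot, and the idea of pruning to a unique largest certificate is theirs. Their maximality guarantees require exact solutions of linear programs over the local polytope, and optimizing over that polytope is as hard as general linear programming [15]. To our knowledge, linear programming was the only polynomial method guaranteed to cover all levels of [21] on general multi-label energies.

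Algorithm 1 adapts push-relabel [6], with the bounded heights used in expander trimming [16]. Reusing flow under monotone changes goes back to [5]. Algorithm 2 adapts the dual interior point method of van den Brand et al. [2] and calls their cut data structure as a black box, as do [13, 14].

## 3. A Flow Hierarchy for Persistency

**Notation and preliminaries.** We write $\theta_{ji}(b,a)=\theta_{ij}(a,b)$ and shift each pairwise term so that its minimum is $0$. The labeling $x_S\oplus y_{V\setminus S}$ is $y$ overwritten by the partial labeling $x_S$. The notation $ij\in(A,B)$ ranges over the edges with $i\in A$ and $j\in B$, each edge counted once.

**Definition 1.** *A partial labeling $x_S$ is an autarky if $E(x_S\oplus y_{V\setminus S})<E(y)$ whenever $y_S\ne x_S$.*

Every autarky is persistent. The following quantities are those of [21], with shorter names:

$$\begin{aligned}
\delta_i(a)&=\min_{a'\ne a}\theta_i(a')-\theta_i(a), & u_{ij}(a,b)&=\min_{a'\ne a}\theta_{ij}(a',b)-\theta_{ij}(a,b),\\
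r_{ij}(a)&=\min_b u_{ij}(a,b), & c_{ij}(a,b)&=\min_{a'\ne a,\,b'\ne b}\theta_{ij}(a',b')-\theta_{ij}(a,b).
\end{aligned}$$

For a fixed pair we abbreviate $u=u_{ij}(a,b)$, $v=u_{ji}(b,a)$ and $c=c_{ij}(a,b)$. Changing first $b$ and then $a$ shows that

$$c\ge v+r_{ij}(a).\tag{2}$$

When $x_S$ is fixed, omitted arguments are its labels.

**Definition 2** (Conditions of [21])**.** *A partial labeling $x_S$ satisfies the full condition if, for every nonempty $A\subseteq S$,*

$$\sum_{i\in A}\delta_i+\sum_{ij\in(A,S\setminus A)}u_{ij}+\sum_{ij\in(A,V\setminus S)}r_{ij}+\sum_{ij\in(A,A)}c_{ij}>0.\tag{3}$$

*It is ILM if $\theta_{ij}(x_i,x_j)=0$ on all edges inside $S$. An ILM labeling with $|S|\ge k$ satisfies the $k$-condition if, for all $\emptyset\ne C\subseteq B\subseteq S$ with $|B|=k$,*

$$\sum_{i\in C}\delta_i+\sum_{ij\in(C,B\setminus C)}u_{ij}+\sum_{ij\in(C,V\setminus S)}r_{ij}>0.\tag{4}$$

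Let $K_S(A)$ be the left side of (3) with each $c_{ij}$ replaced by $\min(c_{ij},u_{ij}+u_{ji})$. We write $K_S>0$ if $K_S(A)>0$ for all nonempty $A\subseteq S$.

### 3.1. Persistency decision problem

Put $m_{ij}(a)=\min_b\theta_{ij}(a,b)$. A pair $(a,b)$ on the edge $ij$ is *linked* if $m_{ij}(a)=m_{ji}(b)=0$. It need not minimize $\theta_{ij}$. A linked pair has a *budget* and two *base values*:

$$\beta_{ij}(a,b)=\max(0,u+v-c),\qquad g_{ij}(a,b)=u-\beta_{ij}(a,b),\qquad g_{ji}(b,a)=v-\beta_{ij}(a,b).$$

Using (2), we have

$$g_{ij}+\beta_{ij}=u,\qquad g_{ij}+g_{ji}+\beta_{ij}=\min(c,u+v),\qquad g_{ij}=\min(u,c-v)\ge r_{ij}(a).\tag{5}$$

For unlinked pairs set $\beta=0$ and $g=-\infty$.

**Lemma 3.** *Let $(a,b)$ be linked.*

1. *If $\theta_{ij}(a,b)>0$, then $\beta_{ij}=0$ and $g_{ij}=-\theta_{ij}(a,b)$.*
2. *If $\theta_{ij}(a,b)=0$, there is an integer split $\beta_{ij}=t_{ij}(a,b)+t_{ji}(b,a)$ with*
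$$0\le t_{ij}\le v,\qquad 0\le g_{ij}+t_{ij}\le\min_{a'\ne a}m_{ij}(a'),$$
*and symmetrically for $j$.*

*Proof.* In case 1, row $a$ and column $b$ each contain a zero elsewhere. Thus $u=v=-\theta_{ij}(a,b)\le c$, and $u+v-c<0$.

In case 2 we have $u,v,c\ge0$, so $\beta_{ij}\le u+v$. Choose a split with $0\le t_{ij}\le v$ and $0\le t_{ji}\le u$. Then $g_{ij}+t_{ij}=u-t_{ji}\in[0,u]$. Also $g_{ij}+t_{ij}\le c-v+t_{ij}\le c$. Finally, $\min(u,c)=\min_{a'\neq a}m_{ij}(a')$. □

Fix these splits, and put $t=0$ for all other pairs.

The *label graph* has node set $X=\{(i,a):a\in\mathcal L_i\}$. Its edge set $F$ joins $(i,a)$ to $(j,b)$, with weight $\beta_{ij}(a,b)$, whenever this weight is positive. Such a pair is a zero of $\theta_{ij}$ with $v>0$ or $u>0$, so it is the only zero in its row or in its column. Hence $|F|\le2L|\mathcal E|$.

We next assign to variable $i$ a share of the change in $\theta_{ij}$ when $a$ is replaced by $a'\ne a$. For $Q\subseteq\mathcal L_j$, define

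$$\begin{aligned}
G_{ij}(a,a')&=\min_b\big(\theta_{ij}(a',b)-\theta_{ij}(a,b)\big),\\
\varphi_{ij}(a,a')&=\min\Big(G_{ij}(a,a'),\ \min_{b:\,\beta_{ij}(a,b)>0}g_{ij}(a,b)\Big),\\
\sigma_{ij}(a,a';Q)&=\max\Big(\varphi_{ij}(a,a'),\ \max_{b\in Q}g_{ij}(a,b)\Big).
\end{aligned}$$

Empty minima are $+\infty$ and empty maxima are $-\infty$. The quantity $G_{ij}$ is Goldstein's bound, and $\varphi_{ij}(a,a')\ge r_{ij}(a)$ by (5). For every $b$,

$$\sigma_{ij}(a,a';\{b\})+\beta_{ij}(a,b)\le\theta_{ij}(a',b)-\theta_{ij}(a,b).\tag{6}$$

Indeed, if $\beta_{ij}(a,b)>0$, then $\sigma_{ij}=g_{ij}$ and the left side equals $u$. Otherwise it is at most $\max(G_{ij},u)$.

For $T\subseteq X$ let $T_i=\{a:(i,a)\in T\}$. The *supply* of a node is

$$\gamma_{(i,a)}(T)=\min_{a'\ne a}\Big[\theta_i(a')-\theta_i(a)+\sum_{j:\,ij\in\mathcal E}\sigma_{ij}(a,a';T_j)\Big].\tag{7}$$

Supplies are integers and can only fall when $T$ shrinks. Let $F(T)$ be the edges of $F$ inside $T$, and let $F(T,A)$ be those among them that meet $A$. Here and below, a vector applied to a set means its sum over that set.

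**Definition 4.** *A set $T\subseteq X$ is self-supporting if*

$$\Gamma_T(A):=\sum_{p\in A}\gamma_p(T)+\beta(F(T,A))>0\qquad\text{for all nonempty }A\subseteq T.$$

We identify $x_S$ with the set $\{(i,x_i):i\in S\}$.

**Theorem 5.** *A self-supporting set contains at most one label of each variable, and it is an autarky.*

*Proof.* Let $I=\{i:|T_i|\ge2\}$, and let $A$ consist of all nodes of $T$ at variables in $I$. We show that $\Gamma_T(A)\le0$, which forces $A=\emptyset$.

For each $i\in I$, choose a permutation $\pi_i$ of $T_i$ without fixed points. Bound (7) from above by taking $a'=\pi_i(a)$. The unary terms cancel on summing over $a\in T_i$. We group the remaining terms by MRF edge.

Suppose $i\in I$ and $j\notin I$. Let $b$ be the label in $T_j$, or any label if $T_j$ is empty. By (6), or by $\varphi_{ij}\le G_{ij}$ in the empty case, the edge contributes at most

$$\sum_{a\in T_i}\big(\theta_{ij}(\pi_i(a),b)-\theta_{ij}(a,b)\big)=0.$$

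Suppose $i,j\in I$. Split each budget as in Lemma 3. We claim that, for $a'\ne a$,

$$\sigma_{ij}(a,a';T_j)+\sum_{b\in T_j}t_{ij}(a,b)\le m_{ij}(a')-m_{ij}(a).\tag{8}$$

Assume first that the sum in (8) is zero. Evaluating $G_{ij}$ at a minimizer of row $a'$ gives $\varphi_{ij}\le m_{ij}(a')-m_{ij}(a)$. If some $g_{ij}(a,b)$ is finite, then $m_{ij}(a)=0$, and both cases of Lemma 3 give $g_{ij}(a,b)\le m_{ij}(a')$. So (8) holds.

Assume now that $t=t_{ij}(a,b)>0$ for some $b\in T_j$. Then $\theta_{ij}(a,b)=0$, and every other entry of row $a$ is at least $v\ge t$. Hence the sum equals $t$ and $m_{ij}(a)=0$. Since $\beta_{ij}(a,b)>0$,

$$\varphi_{ij}(a,a')+t\le g_{ij}(a,b)+t\le m_{ij}(a').$$

Every other linked pair $(a,b')$ has $g_{ij}(a,b')+t=t-\theta_{ij}(a,b')\le0$. This proves (8).

Summing (8) over $a\in T_i$ with $a'=\pi_i(a)$ gives zero on the right, and the same holds at $j$. Thus $\Gamma_T(A)\le0$, and $T$ is a partial labeling $x_S$.

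Now let $y$ be a labeling for which $A=\{i\in S:y_i\ne x_i\}$ is nonempty. For $i\in A$ write $\sigma_{ij}=\sigma_{ij}(x_i,y_i;T_j)$. We bound the contribution of an edge with $i\in A$ to $E(y)-E(x_S\oplus y_{V\setminus S})$.

- If $j\notin S$, it is at least $G_{ij}(x_i,y_i)\ge\sigma_{ij}$.
- If $j\in S\setminus A$, it is at least $\sigma_{ij}+\beta_{ij}$, by (6).
- If $j\in A$, it is at least $\sigma_{ij}+\sigma_{ji}+\beta_{ij}$. When both shares equal their base values, this follows from (5). Otherwise $\beta_{ij}=0$ and, by symmetry, we may assume $\sigma_{ij}=\varphi_{ij}$. The contribution is
$$[\theta_{ij}(y_i,y_j)-\theta_{ij}(x_i,y_j)]+[\theta_{ij}(x_i,y_j)-\theta_{ij}(x_i,x_j)].$$
The first bracket is at least $G_{ij}\ge\sigma_{ij}$, and the second is at least $\sigma_{ji}$ by (6).

Adding the unary terms gives $E(y)-E(x_S\oplus y_{V\setminus S})\ge\Gamma_T(x_A)>0$. □

**Lemma 6.** *A union of self-supporting sets is self-supporting. Hence there is a unique largest one, $T^*$, and it is an autarky.*

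*Proof.* For $A\subseteq T\cup T'$, the sets $F(T,A\cap T)$ and $F(T',A\setminus T)$ are disjoint subsets of $F(T\cup T',A)$. Since supplies are monotone, $\Gamma_{T\cup T'}(A)\ge\Gamma_T(A\cap T)+\Gamma_{T'}(A\setminus T)$. □

We now introduce the levels. Write $t_{e,p}$ for the part of the budget of $e\in F$ that Lemma 3 gives to its endpoint $p$.

**Definition 7.** *Put $\omega_p=\gamma_p(T)+\sum_{e\in F(T),\,e\ni p}t_{e,p}$. A self-supporting set $T$ has order at most $k$ if $\omega(A)>0$ for every $A\subseteq T$ with $|A|\ge k$.*

A nonempty self-supporting set has $\omega(T)=\Gamma_T(T)>0$, so its order is at most $|T|\le|V|$. Large sets can have small order.

**Theorem 8.** *An ILM labeling that satisfies the $k$-condition is self-supporting of order at most $k$.*

*Proof.* For any $T=x_S$ whose pairs inside $S$ are all linked, (7) gives

$$\gamma_{(i,x_i)}(T)\ge\delta_i+\sum_{j\in S}g_{ij}+\sum_{j\notin S}r_{ij},\tag{9}$$

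where $j$ ranges over neighbors of $i$. Together with (5), this yields

$$\Gamma_T(x_A)\ge K_S(A)\qquad(A\subseteq S).\tag{10}$$

Let $x_S$ be ILM. Its pairs are linked and have $u,v,c\ge0$. Put $h_i=\delta_i+\sum_{j\notin S}r_{ij}$. Taking $C=B$ in (4) gives $h(B)>0$ whenever $|B|=k$. Averaging over $k$-subsets gives $h(A)>0$ whenever $|A|\ge k$. For these sets $K_S(A)\ge h(A)>0$. For $0<|A|<k$, apply (4) with $C=A$ and any $k$-set $B\supseteq A$. Its left side is at most $K_S(A)$.

Thus $K_S>0$, and $x_S$ is self-supporting. By (9) and Lemma 3, $\omega_{(i,x_i)}\ge h_i$, which bounds the order. □

### 3.2. Persistency construction problem

**Theorem 9** (Main theorem)**.** *Consider any pairwise MRF with integer costs.*

*(a) For each $k\ge1$, Algorithm 1 uses $O((k^2+L)N)$ arithmetic operations and returns an autarky containing every self-supporting set of order at most $k$. In particular, it extends every ILM labeling that satisfies a $k'$-condition with $k'\le k$. For $k=|V|$ it returns $T^*$.*

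*(b) If the costs are at most $N^{O(1)}$ in absolute value, Algorithm 2 returns $T^*$ in deterministic time $O(LN)+N^{1+o(1)}$.*

Both algorithms start from $T=X$ and delete nodes. The tables of Section 3.1 take $O(L^3)$ operations per MRF edge. We store the bracket in (7) for each $(i,a,a')$. Deleting $(j,b)$ then costs $O(L)$ for each label of each neighbor of $j$. Maintaining all supplies therefore costs $O(LN)$ in total, and the number $\nu$ of supply changes is at most $2L^2|\mathcal E|$.

Algorithm 1 maintains a nonnegative split $f_{e,p}+f_{e,q}=\beta_e$ of each edge $e=pq\in F(T)$, and an integer height $\ell_p$ at each node. With $\epsilon=1/(|X|+1)$, the *balance* of $p$ is

$$z_p=\gamma_p(T)+\sum_{e\in F(T),\,e\ni p}f_{e,p}-\epsilon.$$

The arc $p\to q$ is *admissible* if $e=pq\in F(T)$, $f_{e,q}>0$ and $\ell_p=\ell_q+1$. To *pull* along this arc is to move budget from $f_{e,q}$ to $f_{e,p}$.

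> **Input:** the label graph and a level $k$.
>
> Set $T\leftarrow X$, $f\leftarrow t$, $\ell\leftarrow0$. While some $p\in T$ has $z_p<0$:
>
> 1. Walk from $p$ along admissible arcs to the first node $q$ that has $z_q>0$ or has no admissible arc.
> 2. If $z_q>0$, pull along the whole walk the largest amount, at most $\min(-z_p,z_q)$, that keeps $f\ge0$.
> 3. Otherwise increase $\ell_q$ by one. If now $\ell_q=k$, delete $q$ from $T$.
>
> **Return** $T$.

Algorithm 1: Construction at level $k$

*Proof of Theorem 9(a).* A pull changes balances only at the ends of the walk, and a deletion only lowers balances. So a nonpositive balance never becomes positive. We have two invariants:

- If $\ell_p\ge1$, then $z_p\le0$.
- If $e=pq$ and $f_{e,q}>0$, then $\ell_p\le\ell_q+1$.

The second holds because pulls move budget to the higher endpoint, and a node rises only when it has no admissible arc.

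*Soundness.* At termination all balances are nonnegative. Hence $\Gamma_T(A)\ge\sum_{p\in A}(z_p+\epsilon)>0$ for nonempty $A$, and Theorem 5 applies.

*Containment.* Let $T^\circ$ be self-supporting of order at most $k$, and compute $\omega$ with respect to $T^\circ$. Suppose that one of its nodes reaches height $k$. Consider the first such moment, just before the deletion, so that $T^\circ\subseteq T$.

Let $P=\{p\in T^\circ:\ell_p\ge1\}$. A node of height zero has never gained budget. Thus, on every edge from $P$ to $T^\circ\setminus P$, the endpoint in $P$ holds at least its initial part. Edges inside $P$ contribute their whole budget, and $\gamma_p(T)\ge\gamma_p(T^\circ)$. Therefore

$$\omega(P)\le\sum_{p\in P}(z_p+\epsilon)<1.$$

By integrality $\omega(P)\le0$, so $|P|<k$. One node of $P$ has height $k$, so some height $s\in\{1,\dots,k-1\}$ is unoccupied in $T^\circ$.

Let $A=\{p\in T^\circ:\ell_p>s\}$, which is nonempty. By the second invariant, every edge from $A$ to $T^\circ\setminus A$ gives its whole budget to $A$. Hence $\Gamma_{T^\circ}(A)\le\sum_{p\in A}(z_p+\epsilon)<1$. But $\Gamma_{T^\circ}(A)$ is a positive integer, a contradiction.

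*Running time.* Each walk has at most $k$ nodes and ends with one of four events.

- A node rises. This happens at most $k|X|$ times.
- Some $f_{e,q}$ becomes zero. Before it is positive again, $q$ must rise. This happens $O(k|F|)$ times.
- A positive balance becomes zero. This happens at most $|X|$ times.
- A negative balance becomes zero. A balance turns negative again only through a supply change or the loss of an edge. This happens at most $|X|+\nu+|F|$ times.

An inadmissible arc out of $p$ stays inadmissible until $p$ rises. A pointer into each adjacency list therefore finds admissible arcs in $O(k(|X|+|F|))$ total scanning time. The total cost is $O(k^2(|X|+|F|)+k\nu+LN)=O((k^2+L)N)$. □

### 3.3. Construction at the top level

For part (b) we use one external data structure. We write $\partial C$ for the edges with exactly one endpoint in $C$.

**Theorem 10** ([2, Definition 5.2 and Theorem 5.4]; restated in [13, 14])**.** *Consider a connected graph of size $O(M)$ with edge weights $w_a$ between $M^{-O(1)}$ and $M^{O(1)}$. Its vertices carry heights $y$ and a polynomially bounded vector $\xi$ of sum zero. Let $\varepsilon=M^{-o(1)}$. For some $\alpha=M^{o(1)}$, independent of $\varepsilon$, there is a deterministic data structure with initialization time $M^{1+o(1)}$ and amortized operation time $M^{o(1)}$ that does the following.*

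1. *It supports edge insertions and deletions, transfers between two entries of $\xi$, and height queries.*
2. *It maintains an implicit vertex set $C$ and numbers $\rho=\xi(C)\le0$ and $\kappa\ge w(\partial C)$, such that $\alpha\rho/\kappa\le\xi(C')/w(\partial C')$ for every nonempty proper vertex set $C'$.*
3. *For $0<\eta\le1/\kappa$, a toggle adds $\eta$ to the heights in $C$, up to a common shift. It reports a set of edges that includes every edge whose height difference has changed by at least $\varepsilon/w_a$ since it was inserted or last reported. In total, $n$ toggles report at most $nM^{o(1)}/\varepsilon$ edges.*

Take $M=\Theta(N)$ with $M\ge|X|+|F|+\nu$. Let $U=M^{O(1)}$ be a power of two bounding all budgets and absolute supplies.

The algorithm keeps optimistic supplies $d_p\ge\gamma_p(T)$ and lowers them gradually. Put

$$D(A)=d(A)+\beta(F(T,A))\qquad(A\subseteq T).$$

Let $H$ be the digraph whose vertices are a root $o$, the nodes $p\in T$ and the edges $e\in F(T)$. Its arcs are $o\to p$ for all $p$, and $p\to e$ for $p\in e$. Set $d_e=\beta_e$, and choose $d_o$ so that $d$ sums to zero.

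Heights are measured from $y_o=0$. The *slack* $s_a$ of an arc is the height of its head minus that of its tail. We use the potential

$$\Phi=\langle d,y\rangle+\sum_a\psi(s_a),\qquad\psi(s)=\ln\frac{2\Lambda}{s}+\frac1{Us}.$$

Here $\Lambda=M^{O(1)}$ is chosen so that $\Lambda\ge2MR$, where $R=\lceil2M(2+\ln(2\Lambda U))\rceil$. Put $\varepsilon=1/(100\alpha)$, with $\alpha\ge1$.

Each arc stores a recorded slack $\tilde s_a$ and a weight $w_a$. The weight is $-\psi'(\tilde s_a)=1/\tilde s_a+1/(U\tilde s_a^2)$, rounded up by a factor of at most $1+\varepsilon$. Whenever an arc is reported, we refresh both values and reinsert it. We apply Theorem 10 to the undirected graph underlying $H$, with

$$\xi_z=d_z-w(\text{arcs into }z)+w(\text{arcs out of }z).$$

To preserve connectivity, a deleted vertex stays attached to $o$ by an edge of weight one. It has $\xi=0$ and is otherwise ignored.

> **Input:** the label graph.
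>
> Set $T\leftarrow X$, $d_p\leftarrow U$, $y_p\leftarrow1/U$, $y_e\leftarrow2/U$. While $T\neq\emptyset$, perform the first applicable step:
>
> 1. **Delete.** If some $\tilde s_a>\Lambda$, round all $d_p$ down to integers. Let $Z$ be the set reached from the head of $a$ by following any arcs forward and arcs of slack at most $R$ backward. Delete $Z\cap T$ from $T$.
> 2. **Toggle.** If $\rho/\kappa\le-1/(2\alpha)$, toggle by a power of two $\eta\in(\varepsilon/(2\kappa),\varepsilon/\kappa]$.
> 3. **Lower.** If some $d_p>\gamma_p(T)$, choose such a $p$, preferring one with nonintegral $d_p$. Set $d_p\leftarrow\max(\gamma_p(T),\,d_p-w_{o\to p}/2)$.
> 4. **Stop.** Leave the loop.
>
> **Return** $T$.

Algorithm 2: Construction of $T^*$

*Proof of Theorem 9(b).* We maintain three invariants.

- (I1) $T^*\subseteq T$, all $d_p\ge\gamma_p(T)$, and at most one $d_p$ with $p\in T$ is nonintegral.
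- (I2) $D(A)\ge0$ for all $A\subseteq T$.
- (I3) $0<s_a\le2\Lambda$ for all arcs, and $\Phi\le R$.

They hold initially, when all slacks are $1/U$ and $\langle d,y\rangle\le2M$.

Call a set of nonroot vertices *closed* if no arc leaves it. A closed set $Z$ has $d(Z)\ge D(Z\cap T)\ge0$. The sets $\{y>\tau\}$ with $\tau\ge0$ are closed, as are intersections of closed sets. So every closed $Z$ satisfies

$$\sum_{z\in Z}d_zy_z=\int_0^\infty d(Z\cap\{y>\tau\})\,d\tau\ge0.\tag{11}$$

In particular $\langle d,y\rangle\ge0$. Each $\psi(s_a)$ is positive. Therefore $\Phi\ge0$, $\langle d,y\rangle\le R$ and $s_a\ge1/(UR)$, so all weights lie in the range required by Theorem 10. Since $w_a\ge1/\tilde s_a$, the reporting guarantee gives $|s_a-\tilde s_a|\le\varepsilon\tilde s_a$ between steps.

*Delete.* At most one supply is fractional, so rounding preserves (I1) and (I2). It does not increase $\Phi$. The search starts at height at least $(1-\varepsilon)\Lambda>MR$ and descends by at most $R$ per arc. It therefore cannot reach $o$, and $Z$ is closed.

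All closed sets have nonnegative integer $d$-value. By Gale's feasibility theorem [4] and flow integrality, there is a nonnegative integer flow $f$ on $H$ with net inflow $d_z$ at every vertex. Then

$$\sum_af_as_a=\langle d,y\rangle\le R.$$

Every arc entering $Z$ has slack greater than $R$, so it carries no flow. Hence $d(Z)=0$.

Put $B=Z\cap T$. From $0=d(Z)\ge D(B)\ge0$ and the positivity of the budgets, we get $D(B)=0$ and $Z=B\cup F(T,B)$. In particular $B\ne\emptyset$.

Suppose $A=B\cap T^*$ were nonempty. No edge of $F(T^*,A)$ meets $B\setminus A$, and $d_p\ge\gamma_p(T^*)$ on $A$. So

$$D(B)\ge D(B\setminus A)+\Gamma_{T^*}(A)>0,$$

a contradiction. Thus (I1) survives the deletion. The new value of $D(A)$ is the old value of $D(A\cup B)-D(B)\ge0$, so (I2) survives too. By (11), the terms removed from $\Phi$ have nonnegative sum. The search inspects only arcs incident to $Z$, all of which are deleted.

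*Toggle.* The slack changes satisfy $\sum_aw_a|\Delta s_a|\le\eta\kappa\le\varepsilon$. Throughout the move, each slack is thus within a factor $1\pm2\varepsilon$ of $\tilde s_a\le\Lambda$. It stays in $(0,2\Lambda]$, and $|\psi'(s)+w_a|\le5\varepsilon w_a$ on this range. By the mean value theorem,

$$\Delta\Phi\le\eta\rho+5\varepsilon\eta\kappa\le-45\varepsilon\eta\kappa\le-20\varepsilon^2.$$

*Lower and Stop.* Here Theorem 10 gives $\xi(C')\ge-w(\partial C')/2$ for every $C'$. For nonempty $A\subseteq T$, take the closed set $C'=A\cup F(T,A)$. It has $\xi(C')=D(A)-w(\partial C')$, so

$$D(A)\ge\tfrac12w(\partial C')\ge\tfrac12w_{o\to p}>0\qquad\text{for every }p\in A.\tag{12}$$

Lowering therefore preserves (I2). It preserves (I1) by the choice of $p$, and it decreases $\Phi$. At most $|X|+\nu$ lowering steps end with $d_p=\gamma_p(T)$. Each of the others decreases $\Phi$ by $y_pw_{o\to p}/2\ge1/4$.

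At Stop we have $D=\Gamma_T$. By (12), $T$ is self-supporting, and (I1) gives $T=T^*$. The same conclusion holds if $T$ becomes empty.

*Running time.* The potential never increases and lies in $[0,R]$. There are thus $O(R/\varepsilon^2)$ toggles and $O(R+M)$ lowering steps. Deletions take $O(M)$ operations altogether. These operations and all refreshes cost $M^{1+o(1)}$. Weights and step sizes can be taken on one dyadic grid of inverse polynomial spacing, so our numbers have $O(\log M)$ bits. Maintaining the supplies adds $O(LN)$. □

## 4. Comparison with Earlier Tests

Following [21], call an energy *weakly associative* if $\theta_{ij}\ge0$ and $\theta_{ij}(a,a)=0$ for all $a$. Potts, truncated linear and truncated quadratic priors are examples.

We use the description of Kovtun's one-against-all method in [17, §4.5]. Given a test labeling $x$, it builds a binary energy $\tilde E$ with submodular pairwise terms, where $0$ stands for $x_i$ and $1$ for any other label. Overwriting any arguments of a term by $x$ must decrease the original term at least as much as the auxiliary one. The strongly persistent variables are those equal to $0$ in all minimizers of $\tilde E$.

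**Theorem 11.** *For a weakly associative energy on a common label set, $T^*$ contains:*

1. *every partial labeling, ILM or not, that satisfies the full condition (3);*
2. *the strong persistencies of the one-against-all method, for every test labeling and every auxiliary energy;*
3. *every label $(i,a)$ that eliminates all others by Goldstein's test, that is, $\theta_i(a')-\theta_i(a)+\sum_jG_{ij}(a,a')>0$ for all $a'\ne a$;*
4. *everything obtained by repeatedly applying $k$-conditions and restricting certified variables to one label, as in Algorithm 2 of [21].*

*For a binary energy, after moving row minima and then column minima into the unary terms, $T^*$ contains the strong persistencies of QPBO.*

*Proof.* In both settings all pairs are linked. By (10), $K_S>0$ implies $x_S\subseteq T^*$.

(1) If $x_i\ne x_j$, then $u=v=-\theta_{ij}(x_i,x_j)$ and $\min(c,u+v)=u+v$. Hence $K_S(A)=\sum_aK_S(A_a)$, where $A_a=\{i\in A:x_i=a\}$. If $x_i=x_j$, then $c=0\le u+v$. So $K_S(A_a)$ is the left side of (3) for $A_a$.

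(2) Let $S$ be the strongly persistent set. The indicator of $V\setminus S$ is the largest minimizer of $\tilde E$, so switching a nonempty $A\subseteq S$ to $1$ strictly increases $\tilde E$. The overwriting property bounds each unary increase by $\delta_i$. With submodularity, it also gives

$$\begin{aligned}
\tilde\theta_{ij}(1,0)-\tilde\theta_{ij}(0,0)&\le u,\\
\tilde\theta_{ij}(1,1)-\tilde\theta_{ij}(0,1)&\le r_{ij},\\
\tilde\theta_{ij}(1,1)-\tilde\theta_{ij}(0,0)&\le\min(c,u+v).
\end{aligned}\tag{13}$$

In the second line, overwriting covers the neighbor labels $b\ne x_j$, and submodularity covers $b=x_j$. The increase is therefore at most $K_S(A)$.

(3) By the computation in (1), $\beta_{ij}(a,b)>0$ forces $b=a$, and then $g_{ij}(a,a)=-v$. Also $G_{ij}(a,a')\le-\theta_{ij}(a,a')\le-v$. Thus $\varphi=G$, and $\{(i,a)\}$ is self-supporting.

(4) Suppose the fixed variables $Y$ satisfy $K_Y>0$, and a step certifies new variables $S$. The proof of Theorem 8 gives $K'_S>0$, where $K'_S$ uses $u_{ij}$ in place of $r_{ij}$ for $j\in Y$. On an edge from $i\in S$ to $j\in Y$, we have $v\ge r_{ji}$ and, by (2), $\min(c,u+v)\ge u+r_{ji}$. Hence $K_{Y\cup S}(A)\ge K_Y(A\cap Y)+K'_S(A\cap S)$, and induction applies.

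With two labels, $K_S$ is invariant under reparameterization. For the strongly persistent set of QPBO, there is a reparameterization in which overwriting strictly decreases each affected unary term and increases no pairwise term [17, §§4.2–4.3]. In it, $\delta_i>0$ and all other terms of $K_S$ are nonnegative. □

**Examples.** Take a connected graph on $n\ge2$ vertices, labels $\{0,1,2\}$ and $\theta_{ij}(a,b)=2|a-b|$. Let $\theta_1=(0,1,1)$, and let all other unary terms vanish. The unique minimizer is the zero labeling, for which $u=v=2$, $c=0$ and $r=-4$. Since $K_V(A)=[1\in A]+2|\partial A|>0$, our method fixes all $n$ variables.

No $k$-condition with $k<n$ fixes anything. If $S\neq V$, take $C=B$ containing a variable with a neighbor outside $S$. The left side of (4) is then at most $1-4$. If $S=V$, take $C=B$ avoiding variable 1, which gives $0$.

The one-against-all method also fixes nothing. If it fixed $S\neq\emptyset$, then by the first two lines of (13), switching all of $S$ to $1$ would change each incident pairwise term by at most $-2$. The unary terms would rise by at most $1$ in total, contradicting minimality.

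Our condition can also exceed the full condition (3). Take one edge with the same pairwise term, $\theta_1=(0,3,5)$ and $\theta_2=(4,2,0)$. Part 3 of Theorem 11 certifies $x_1=0$. All labels of $x_2$ are then tied, so $S=\{1\}$ is the only possible nonempty persistent set. For it, the left side of (3) is $3-4<0$.

**Limits.** Part 1 of Theorem 11 needs an assumption on the energy. In general, restoring any fixed fraction of the terms dropped in $K_S$ makes the test intractable. The reduction is a variant of the standard one for autarkies [1].

**Theorem 12.** *Fix a rational $\lambda\in(0,1]$. It is coNP-hard to decide whether*

$$K_S(A)+\lambda\sum_{ij\in(A,A)}\max(0,c_{ij}-u_{ij}-u_{ji})>0$$

*for all nonempty $A\subseteq S$, even for binary ILM labelings. For $\lambda=1$ this is (3).*

*Proof.* Given a graph $J$ and an integer $s\ge1$, use one binary variable per vertex, an extra variable $x_0$, and the energy

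$$(2s-1)x_0+2\sum_{i\in V(J)}(1-x_i)+4\sum_{i\in V(J)}x_i(1-x_0)+\lceil2/\lambda\rceil\sum_{ij\in E(J)}x_ix_j.$$

Test the zero labeling of all variables, which is ILM. If $0\notin A$, the tested expression is at least $2|A|$. If $A=\{0\}\cup B$, it equals $2s-1-2|B|+\lambda\lceil2/\lambda\rceil e(B)$, where $e(B)$ counts the edges of $J$ inside $B$. Since $|B|-e(B)$ is at most the independence number $\iota(J)$, the minimum over $B$ is $2s-1-2\iota(J)$. The test holds exactly when $\iota(J)<s$. □

We claim no gain in the number of fixed variables over QPBO on binary energies, over Kovtun's method on Potts energies, or over MQPBO and the LP methods. We have not run experiments. Algorithm 1 uses only arrays and adjacency lists, while the bound for Algorithm 2 is asymptotic.

## References

[1] E. Boros and P. L. Hammer. Pseudo-Boolean optimization. *Discrete Applied Mathematics*, 123:155–225, 2002.

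[2] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, S. Meierhans, M. Probst Gutenberg, and S. Sachdeva. Almost-linear time algorithms for decremental graphs: Min-cost flow and more via duality. arXiv:2407.10830. Conference version in *FOCS*, 2024.

[3] J. Desmet, M. De Maeyer, B. Hazes, and I. Lasters. The dead-end elimination theorem and its use in protein side-chain positioning. *Nature*, 356:539–542, 1992.

[4] D. Gale. A theorem on flows in networks. *Pacific Journal of Mathematics*, 7, 1957.

[5] G. Gallo, M. D. Grigoriadis, and R. E. Tarjan. A fast parametric maximum flow algorithm and applications. *SIAM Journal on Computing*, 18, 1989.

[6] A. V. Goldberg and R. E. Tarjan. A new approach to the maximum-flow problem. *Journal of the ACM*, 35, 1988.

[7] R. F. Goldstein. Efficient rotamer elimination applied to protein side-chains and related spin glasses. *Biophysical Journal*, 66, 1994.

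[8] I. Gridchyn and V. Kolmogorov. Potts model, parametric maxflow and k-submodular functions. In *ICCV*, 2013.

[9] Y. Iwata, M. Wahlström, and Y. Yoshida. Half-integrality, LP-branching, and FPT algorithms. *SIAM Journal on Computing*, 45, 2016.

[10] P. Kohli, A. Shekhovtsov, C. Rother, V. Kolmogorov, and P. Torr. On partial optimality in multi-label MRFs. In *ICML*, 2008.

[11] V. Kolmogorov and C. Rother. Minimizing nonsubmodular functions with graph cuts: a review. *TPAMI*, 29(7), 2007.

[12] I. Kovtun. Partial optimal labeling search for a NP-hard subclass of (max,+) problems. In *Pattern Recognition (DAGM)*, 2003.

[13] J. Li. Balancing weights, directed sparsification, and augmenting paths. arXiv:2604.14633, 2026.

[14] J. Li and A. Wice. Maximum flow without the outer IPM. arXiv:2608.17384, 2026.

[15] D. Průša and T. Werner. Universality of the local marginal polytope. *TPAMI*, 37(4), 2015.

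[16] T. Saranurak and D. Wang. Expander decomposition and pruning: Faster, stronger, and simpler. In *SODA*, 2019.

[17] A. Shekhovtsov. Maximum persistency in energy minimization. In *CVPR*, 2014. Section numbers refer to arXiv:1404.3653.

[18] A. Shekhovtsov, P. Swoboda, and B. Savchynskyy. Maximum persistency via iterative relaxed inference in graphical models. *TPAMI*, 40(7), 2018.

[19] P. Swoboda, A. Shekhovtsov, J. H. Kappes, C. Schnörr, and B. Savchynskyy. Partial optimality by pruning for MAP-inference with general graphical models. *TPAMI*, 38(7), 2016.

[20] C. Wang, C. Herrmann, and R. Zabih. A discriminative view of MRF pre-processing algorithms. In *ICCV*, 2017.

[21] C. Wang and R. Zabih. Relaxation-based preprocessing techniques for Markov random field inference. In *CVPR*, pages 5830–5838, 2016.
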